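# Using Balanced Document IDs and Unused Postings to Estimate Two-way and Multi-way Associations

Claude

*Autonomous unpublished manuscript*

*A sketch of $k$ postings can be worth more than $k$ random samples. Li and Church estimate the co-occurrence count of $m$ words from the beginnings of their postings. Their variance decays like $1/k$ and is governed by the most sparsely sampled word. We keep the sketch format and change two other things, for fixed $m$.*

*First, we use the postings that their method discards. With random document IDs, this replaces the largest inverse sampling rate by a weighted average of the inverse rates. The gain is unbounded for three or more words with unequal rates, and the resulting variance is asymptotically optimal.*

*Second, for a static corpus we construct dependent random IDs. Up to a lower-order term, they increase the variance by at most a factor $1+\eta$, for any chosen $\eta>0$. If documents have at most $L$ distinct words and the query words have frequency at most $f$, they also give mean square error $O(L^m f^2/k^2)$. One numbering does this for all queries, including two-way queries, and all $k$. For estimators based on sample tables, no numbering achieves a better worst-case order.*

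## 1 Introduction

Counts of documents containing several given words are used for measuring word association, reporting page hits and planning database queries. There are too many word combinations to tabulate, and intersecting complete postings is slow.

Li and Church (2005; 2007) number the documents at random, keep about $k_i$ of the smallest IDs in the postings of word $W_i$, and estimate the contingency table by maximum likelihood. Suppose two words have frequencies $f_1,f_2$, and $a,b,c,d$ documents contain both words, only the first, only the second, and neither. Their large-sample variance for $a$ is

$$
V_{LC}=\frac{\rho-1}{\frac1a+\frac1b+\frac1c+\frac1d},\qquad \rho=\max\left(\frac{f_1}{k_1},\frac{f_2}{k_2}\right). \tag{1}
$$

Thus halving the error takes about four times as many postings. We show that this cost comes from the uniformly random numbering. When documents have at most $L$ words, a better numbering gives mean square error $O(L^2\rho^2)$. Halving this error bound takes only twice as many postings.

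### 1.1 An Example: A Frequent Word Joins the Query

Suppose the co-occurrence of two content words is well estimated, and the user adds a very frequent third word. The new word removes few hits, so the answer hardly changes.

However, its sketch covers a much shorter range of IDs. Li and Church trim the other two sketches to that range, and most of the accuracy is lost. With the estimator proposed here, the leading variance term charges the third word only for the hits that it removes.

### 1.2 Numbering, Sampling and Estimation

The corpus has $D$ documents, and document $z$ has $|z|$ distinct words. Each document receives a *priority* $u_z$, uniform on $[0,1]$. Its ID is the rank of its priority. Independent priorities give a uniformly random permutation, which we call *random IDs*.

Word $W_i$ has postings $P_i$, frequency $f_i=|P_i|$ and sketch size $0<k_i\le f_i$. Put $\rho_i=f_i/k_i$. The *cutoff* $D_i$ is the number of priorities that are at most $1/\rho_i$. The sketch $K_i$ consists of the IDs in $P_i$ up to $D_i$, and is stored with $f_i$ and $D_i$. It is a prefix of the postings, with expected length $k_i$. Section 5.3 treats prefixes of length exactly $k_i$.

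We order the $m\ge2$ words of a query so that

$$1=\rho_0\le\rho_1\le\dots\le\rho_m=\rho .$$

The cells of the contingency table are indexed by $\omega\in\{0,1\}^m$, and $x_\omega$ is the number of documents in cell $\omega$. The target is

$$a=\sum_\omega g(\omega)x_\omega,\qquad g(\omega)=\omega_1\cdots\omega_m .$$

For a function $h$ on cells, write $\|h\|_x^2=\sum_\omega x_\omega h(\omega)^2$. For a random variable, write $\|Y\|_{L^q}=(\mathrm E|Y|^q)^{1/q}$. The mean square error is $\mathrm{MSE}(\hat a)=\mathrm E(\hat a-a)^2$.

## 2 Li and Church's Sketch Algorithm

Building on Broder (1997), Li and Church observe that the sketches determine the cell of every document with ID at most $D_m$. They fit a table to this sample, subject to the known margins. Their multi-way variance (2005, equations 136 and 138) can be written as

$$
V_{LC}=(\rho-1)\min_{\ell\ \text{affine}}\|g-\ell\|_x^2 . \tag{2}
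$$

Indeed, their inverse Fisher information is the maximum of $(\sum g(\omega)v_\omega)^2/\sum(v_\omega^2/x_\omega)$ over margin-preserving directions $v$, scaled by $\rho-1$. Substituting $v_\omega=x_\omega s(\omega)$ gives (2). For $m=2$ this is (1).

Several later papers refine the estimator or the storage. Cohen and Kaplan (2009) recover discarded samples, although for an intersection their estimator still works at the lowest rate. Ting (2016) gives likelihood-based estimators when the margins are unknown. Li and König (2010) shorten the stored values, and Daliri et al. (2024) treat weighted data.

All these variances decay like $1/k$. For summaries computed from each set separately, Pagh, Stöckel and Woodruff (2014) show that variance inversely proportional to the number of bits is unavoidable. For summaries of a whole database, Liberty et al. (2016) show that row sampling is nearly optimal when rows are long compared with the required accuracy. A faster rate must therefore use the corpus and depend on something like document length.

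There are two earlier routes to a faster rate.

The first stores hashed counts instead of postings (Cormode and Muthukrishnan, 2005; Goyal et al., 2012). With $k$ counters for a word of frequency $f$, its error is of order $L^{m-1}f/k$. For words of comparable frequency, our $L^{m/2}f/k$ matches this for pairs and is smaller for $m\ge3$.

The second route, which is closest to ours, selects a balanced sample by repeated halving (Brönnimann et al., 2003; Dwivedi and Mackey, 2024). Harshaw et al. (2024) construct a balanced half-sample whose covariance is at most $1+\eta$ times that of independent sampling. Iterating their design handles rates that are powers of $1/2$. An index needs a different rate for each word, so we require a single order that has both properties at every rate.

## 3 Generalizing the Variance Formula

Let $\Pi_j$ be the conditional mean given $\omega_1,\dots,\omega_j$, when cells are weighted by $x$. Put $\Delta_j=\Pi_j-\Pi_{j-1}$ and define

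$$
V^*=\min_{\beta\in\mathbb R^m}\ \sum_{j=1}^m(\rho_j-1)\,\|\Delta_j(g-\beta\cdot\omega)\|_x^2 . \tag{3}
$$

The $\Delta_j$ are mutually orthogonal projections. Replacing every $\rho_j$ by $\rho$ turns (3) into (2), so $V^*\le V_{LC}$.

For $L\ge1$, let $n_L$ be the number of documents that have more than $L$ words and contain at least one query word.

**Theorem 1.** *There is an estimator $\hat a$, computed from $D$ and the $m$ stored sketches, with the following properties.*

*(i) With random IDs, for every table and all sketch sizes,*

$$\mathrm{MSE}(\hat a)^{1/2}\le\sqrt{V^*}+C_m\rho . \tag{4}$$

*(ii) For every corpus, every $M\ge2$ and every $0<\eta\le1$, there is a distribution of priorities with the following property. For every query of $m\le M$ words, all sketch sizes and every $L\ge1$,*

$$
\mathrm{MSE}(\hat a)^{1/2}\le\min\left\{\sqrt{(1+\eta)V^*}+C\rho,\ \ C\left(\rho L^{m/2}+\sqrt{\rho\,n_L}\right)\right\}. \tag{5}
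$$

*Here $C$ depends only on $m$ and $\eta$. For fixed $M$, the priorities can be drawn in $O\big((D\log D+\sum_z|z|^M)\log D\big)$ expected operations on real numbers.*

We call the IDs in (ii) *balanced*. If no document has more than $L$ words, the second bound in (5) gives $\mathrm{MSE}=O(L^m\rho^2)$.

The additive term in (4) and (5) is negligible against $\sqrt{V_{LC}}$ in the large-sample regime $V_{LC}\gg\rho^2$. For two words and $\rho\ge2$, this is the regime in which every sample cell has a large expectation.

To interpret (3), let $a_j=|P_1\cap\dots\cap P_j|$ and suppose $a>0$. Then $\|\Pi_jg\|_x^2=a^2/a_j$. The coefficient $\beta_1$ can cancel the first term of (3) without affecting the others. Setting the remaining coefficients to zero gives

$$
V^*\le a^2\sum_{j=2}^m(\rho_j-1)\left(\frac1{a_j}-\frac1{a_{j-1}}\right). \tag{6}
$$

In the example of Section 1.1, let $a_2=n$ and $a=(1-\gamma)n$. Suppose each of the four cells containing $W_3$ has at least $n/2$ documents. Restricting (2) to these cells gives $V_{LC}\ge(\rho_3-1)n/8$, whereas (6) gives $V^*\le(\rho_2+\gamma\rho_3)n$. The ratio $V^*/V_{LC}$ tends to zero as $\gamma$ and $\rho_2/\rho_3$ do.

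For $m=2$, cancelling the first term shows that $V^*=V_{LC}$. The next theorem therefore implies that (1) cannot be improved by changing the estimator alone.

**Theorem 2.** *Use random IDs and fix $1<\rho_1\le\dots\le\rho_m$. Let $x^D$ be tables with $x^D/D\to\pi$, where every $\pi_\omega>0$. Let $\mathcal X_D(H)$ be the set of tables with the same total and margins as $x^D$ whose cells differ from those of $x^D$ by at most $H\sqrt D$. Every sequence of estimators $\tilde a$ based on the $m$ stored sketches satisfies*

$$
\lim_{H\to\infty}\ \liminf_{D\to\infty}\ \sup_{x\in\mathcal X_D(H)}\frac{\mathrm{MSE}_x(\tilde a)}{V^*(x^D)}\ge1 .
$$

The bound $L^m\rho^2$ is also sharp.

**Theorem 3.** *For each $m\ge2$ there are constants $c_m>0$ and $L_0$ such that the following holds for $L\ge L_0$ and $\rho\ge8$. Take any randomized rule that, given a corpus, chooses the IDs and a common cutoff of expectation at most $D/\rho$. Take any estimator that sees $D$, all word frequencies, and the word sets of the sampled documents, but not their order.*

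*Then some corpus with at most $L$ words per document has an $m$-word query with $\mathrm{MSE}\ge c_mL^m\rho^2$. If the estimator also sees the order, the bound is $c_mL^m\rho^2/\log L$.*

Sections 4–6 prove Theorem 1. Section 7 proves Theorems 2 and 3.

## 4 Regular Priorities and the Margin-free Baseline

For a set $G$ of documents and an interval $I\subseteq[0,1]$, put

$$\mathcal E(G,I)=\#\{z\in G:u_z\in I\}-|G||I| .$$

Call the priorities *$(\eta,A)$-regular* if each is uniform and the following two conditions hold.

**(R1)** For all bounded measurable functions $F_z$ on $[0,1]$ with integral zero,

$$\mathrm E\Big(\sum_zF_z(u_z)\Big)^2\le(1+\eta)\sum_z\int_0^1F_z^2 .$$

**(R2)** For all $G$ and $I$, we have $\|\mathcal E(G,I)\|_{L^{12}}\le A\sqrt{|G||I|+1}$.

Independent priorities are $(0,A)$-regular for an absolute constant $A$, by the usual moment bounds for the binomial distribution. Section 6 shows that balanced priorities are $(\eta,A)$-regular, with $A$ depending only on $\eta$.

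The simplest estimator ignores the margins:

$$\hat a_{MF}=\rho\,|K_1\cap\dots\cap K_m| .$$

With regular priorities it is exactly unbiased, and (R1) gives $\mathrm{Var}(\hat a_{MF})\le(1+\eta)(\rho-1)a$. Section 6.4 shows that with balanced IDs this baseline already attains the $1/k^2$ rate.

## 5 The Proposed Estimator

Nested sketches form a multi-phase sample. Our estimator is a regression estimator of the kind used in survey sampling (Särndal et al., 1992) and for monotone missing data (Robins et al., 1994). The task here is to bound its error uniformly over all tables and rates, without assuming independent priorities.

### 5.1 Using Every Posting

Define the scaled sample tables

$$y_j(\omega)=\rho_j\,\#\{z\text{ in cell }\omega:\ u_z\le1/\rho_j\},$$

so that $y_0=x$. Write $y_j[h]=\sum_\omega y_j(\omega)h(\omega)$. This number can be computed from the sketches whenever $h$ depends only on $\omega_1,\dots,\omega_j$.

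Choose $\beta\in\mathbb R^m$ and functions $h_j$ of $\omega_1,\dots,\omega_{j-1}$, with $h_1$ constant. Consider the computable estimate

$$
y_m[g]-\sum_{j=1}^m\beta_j\big(y_j[\omega_j]-f_j\big)-\sum_{j=1}^m\big(y_j[h_j]-y_{j-1}[h_j]\big). \tag{7}
$$

Put $e_j=y_j-y_{j-1}$ and $w_j=\rho_j-\rho_{j-1}$. By telescoping, the error of (7) is

$$
\sum_je_j[r_j],\qquad r_j=g-\sum_{i\ge j}\beta_i\omega_i-h_j . \tag{8}
$$

If $w_j=0$ then $e_j=0$, and we omit that index.

The terms $\beta_i\omega_i$ with $i<j$ can be absorbed into $h_j$. Hence the minimum of $\|r_j\|_x^2$ over $h_j$ is $\sum_{i\ge j}\|\Delta_i(g-\beta\cdot\omega)\|_x^2$, and

$$
V^*=\min_{\beta,h}\sum_jw_j\|r_j\|_x^2 . \tag{9}
$$

The table $x$ is unknown, so we replace it in (9) by the add-one estimate $\tilde x_\omega=y_m(\omega)+\rho$. **The estimator $\hat a$ is (7), with coefficients that minimize $\sum_jw_j\|r_j\|_{\tilde x}^2$.** Computing it requires one weighted least squares fit.

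### 5.2 Mean Square Error

We need a known property of weighted least squares (see Stewart, 1989).

**Lemma 1.** *For each subspace $\mathcal S\subseteq\mathbb R^n$ there is a constant $C(\mathcal S)$ with the following property. For all nonnegative weights and all $g\in[0,1]^n$, some weighted least squares residual of $g$ from $\mathcal S$ has all its entries bounded in absolute value by $C(\mathcal S)$.*

*Proof.* Let the columns of $B$ be a basis of $\mathcal S$. For positive weights, Cramer's rule and the Cauchy–Binet formula express the fitted coefficient vector as a convex combination of the vectors $B_I^{-1}g_I$. Here $B_I$ ranges over the nonsingular square submatrices formed from rows of $B$. These finitely many vectors do not depend on the weights. For nonnegative weights, take a convergent subsequence of solutions for positive weights. ∎

**Lemma 2.** *With $(\eta,A)$-regular priorities,*

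$$\mathrm{MSE}(\hat a)^{1/2}\le\sqrt{(1+\eta)V^*}+C(m,A)\,\rho .$$

*Moreover, for any priorities,*

$$|\hat a-a|\le C_m\sum_{j,\omega}|y_j(\omega)-x_\omega| . \tag{10}$$

*Proof.* In this proof $C$ denotes constants that depend only on $m$.

The residual vectors $(r_j(\omega))_{j,\omega}$ range over a translate of a subspace $\mathcal S$. This subspace depends only on $m$ and on which indices were omitted. By Lemma 1, there is an optimal residual $r$ for (9) with entries bounded by $C$. The residual $\hat r$ used by $\hat a$ is unique and has the same bound. Together with (8), this proves (10).

*The main term.* Let $\xi_j(u)=\rho_j\mathbf 1[u\le1/\rho_j]$. Since $\int\xi_i\xi_j=\rho_{\min(i,j)}$, the differences $\xi_j-\xi_{j-1}$ have integral zero, are orthogonal, and have squared norms $w_j$. For $z$ in cell $\omega$, take $F_z=\sum_jr_j(\omega)(\xi_j-\xi_{j-1})$. Then (R1) gives

$$\mathrm E\Big(\sum_je_j[r_j]\Big)^2\le(1+\eta)V^* . \tag{11}$$

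*The fluctuations.* Let $G_\omega$ be the set of documents in cell $\omega$, and let $p_j=1/\rho_j$. Then

$$e_j(\omega)=w_j\,\mathcal E(G_\omega,[0,p_j])-\rho_{j-1}\,\mathcal E(G_\omega,(p_j,p_{j-1}]).$$

Both $w_j^2p_j$ and $\rho_{j-1}^2(p_{j-1}-p_j)$ are at most $w_j$. So (R2) gives $\|e_j(\omega)\|_{L^{12}}\le2A(\sqrt{w_jx_\omega}+\rho)$. Consequently

$$Z=1+\max_{j,\omega}\frac{|e_j(\omega)|}{\sqrt{w_jx_\omega}+\rho}$$

satisfies $\mathrm EZ^8\le C(m,A)$. We claim that

$$
|\tilde x_\omega-x_\omega|\le CZ\sqrt{\rho(x_\omega+\rho)},\qquad x_\omega+\rho\le CZ^2\tilde x_\omega . \tag{12}
$$

The first inequality follows from $\tilde x-x=\rho+\sum_je_j$. The second is immediate if $\tilde x_\omega\ge(x_\omega+\rho)/4$. Otherwise $\tilde x_\omega\ge\rho$ forces $x_\omega>3\rho$, so $x_\omega-\tilde x_\omega\ge(x_\omega+\rho)/2$. The first inequality then gives $x_\omega+\rho\le CZ^2\rho\le CZ^2\tilde x_\omega$.

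*The cost of fitting the coefficients.* Put $s=r-\hat r\in\mathcal S$ and $Q=\sum_jw_j\|s_j\|_{\tilde x}^2$. The normal equations for $r$ and $\hat r$, followed by the Cauchy–Schwarz inequality, give

$$
Q=\sum_{j,\omega}w_j(\tilde x_\omega-x_\omega)\,r_j(\omega)s_j(\omega)
\le C\sqrt Q\left(\rho\sum_\omega\frac{(\tilde x_\omega-x_\omega)^2}{\tilde x_\omega}\right)^{1/2}.
$$

By (12), $Q\le CZ^4\rho^2$, and therefore $w_jx_\omega s_j(\omega)^2\le CZ^6\rho^2$. Since also $|s_j(\omega)|\le C$,

$$|e_j(\omega)s_j(\omega)|\le Z\big(\sqrt{w_jx_\omega}+\rho\big)|s_j(\omega)|\le CZ^4\rho .$$

Thus $\hat a-a$ differs from $\sum_je_j[r_j]$ by at most $CZ^4\rho$. Combining this with (11) and the bound on $\mathrm EZ^8$ completes the proof. ∎

Lemma 2 with $\eta=0$ is Theorem 1(i). The proof used only $0\le g\le1$, so it applies to every cell of the table.

### 5.3 Sketches of Fixed Length

Suppose exactly the first $k_i\ge2$ postings are stored. Define the cutoffs using $\rho_i=f_i/(k_i-k_i^{2/3})$. If every sketch reaches beyond its cutoff, compute $\hat a$. Otherwise output zero.

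By (R2) and Markov's inequality, sketch $i$ falls short with probability at most $A^{12}(k_i+1)^6/k_i^8=O(k_i^{-2})$. The error is then $a\le f_i\le\rho k_i$. This adds $O(\rho^2)$ to the mean square error. Theorem 1 therefore also holds for sketches of fixed length, with these slightly larger $\rho_i$.

## 6 Balanced Document IDs

We repeatedly assign signs to the documents. We then list the positive documents in order, followed by the negative ones in reverse order. This way of turning signs into orders comes from work on the Steinitz problem, and was used by Harvey and Samadi (2014) and Lu et al. (2022).

Signs with balanced prefix sums were constructed by Alweiss et al. (2021) and, without a logarithmic loss, by Kulkarni et al. (2024). We use walks that preserve a Gaussian distribution, an idea of Liu et al. (2022). We also use the coupling of three such walks due to Aden-Ali (2026).

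What we add is the factor $1+\eta$ in (13) below, and a reordering of real priorities that preserves this factor through any number of rounds. All the proofs are included.

### 6.1 A Walk That Preserves a Gaussian

Let $v_1,\dots,v_n$ be vectors of norm at most one. Assume that each has a *private coordinate*, in which it equals $1/2$ and all the other vectors vanish.

Fix $\sigma\ge1$ and $0<\kappa<1/2$. Let $\phi$ be the density of $N(0,\sigma^2I)$, and draw $X_0$ from $\phi$. Given $X_{t-1}=X$, choose $\delta_t=\pm1$ with probabilities

$$p_\pm(X)=\kappa\min\{1,\ \phi(X\pm v_t)/\phi(X)\},$$

and otherwise choose $\delta_t=0$. Set $X_t=X_{t-1}+\delta_tv_t$. We call this the *$(\sigma,\kappa)$-walk*.

Since $\phi(X)p_+(X)=\phi(X+v_t)p_-(X+v_t)$, the triple $(X_{t-1},\delta_t,X_t)$ has the same law as $(X_t,-\delta_t,X_{t-1})$. In particular, every $X_t$ has density $\phi$, and $\mathrm E\delta_t=0$. Every prefix sum $\sum_{s\le t}\delta_sv_s=X_t-X_0$ is a difference of two Gaussian vectors.

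### 6.2 Balanced Signs with Almost No Extra Variance

**Lemma 3.** *For such vectors and $0<\eta\le1$, there are random signs $\epsilon_t\in\{-1,1\}$ with $\mathrm E\epsilon_t=0$ and the following properties. For all real $\alpha_t$, all vectors $\lambda$ and all $n'\le n$,*

$$\mathrm E\Big(\sum_t\alpha_t\epsilon_t\Big)^2\le(1+\eta)\sum_t\alpha_t^2, \tag{13}$$

$$\Big\|\sum_{t\le n'}\epsilon_t\langle v_t,\lambda\rangle\Big\|_{L^{12}}\le\Gamma\|\lambda\|, \tag{14}$$

$$\Big\|\sum_t\alpha_t\epsilon_t\Big\|_{L^{12}}\le2\Gamma\Big(\sum_t\alpha_t^2\Big)^{1/2}. \tag{15}$$

*Here $\Gamma=O(1/\eta)$.*

*Proof.* Inequality (15) follows from (14) by placing $2\alpha_t$ in the private coordinates of $\lambda$. We construct the signs in two stages.

*First stage.* Run the $(\sigma,\kappa)$-walk with $\sigma=288/\eta$ and $2\kappa=1-1/\sigma$. The total variation distance between $\phi$ and its shift by $v_t$ is at most $1/\sigma$. Therefore

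$$\Pr(\delta_t=0)\le1-(1-1/\sigma)^2\le2/\sigma . \tag{16}$$

We show that

$$\mathrm E\Big(\sum_t\alpha_t\delta_t\Big)^2\le\sum_t\alpha_t^2, \tag{17}$$

using a forward and backward martingale decomposition in the manner of Lyons and Zheng (1988).

Fix $t$ and let $\mu=p_+-p_-$. The function $y\mapsto\min(1,e^y)$ is 1-Lipschitz, so $|\mu(X)|\le|\langle X,v_t\rangle|/\sigma^2$. Thus $\mu$ has norm at most $1/\sigma$ in $L^2(\phi)$.

Let $\mathcal P$ be the transition operator of step $t$. It equals $(1-2\kappa)I+2\kappa\mathcal P'$, where $\mathcal P'$ is a self-adjoint Markov operator on $L^2(\phi)$. Hence $I+\mathcal P\succeq(2/\sigma)I$. Define

$$\psi=(I+\mathcal P)^{-1}\mu,\qquad S_t=\psi(X_{t-1})+\psi(X_t).$$

Then $\mathrm ES_t^2=2\langle\psi,\mu\rangle\le\sigma\|\mu\|^2\le1/\sigma$. Reversing the step preserves $S_t$ and negates $\delta_t$, so $\mathrm E\,\delta_tS_t=0$. It follows that

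$$\mathrm E(\delta_t\pm S_t)^2\le2\kappa+1/\sigma=1 .$$

The definition of $\psi$ gives $\mathrm E(\delta_t-S_t\mid X_{t-1})=0$. Reversal then gives $\mathrm E(\delta_t+S_t\mid X_t)=0$. By the Markov property, the variables $\delta_t-S_t$ are mutually orthogonal, and so are the variables $\delta_t+S_t$. Since $\delta_t$ is the average of the two, the triangle inequality proves (17).

*Second stage.* Where $\delta_t\ne0$, set $\epsilon_t=\delta_t$. On the remaining subsequence $\mathcal R$, run three fresh $(1,1/3)$-walks. We couple them so that their three steps always sum to $\pm1$, and we let $\epsilon_t$ be this sum.

To construct the coupling, let $p_{i\pm}\le1/3$ be the current step probabilities of walk $i$, and put $s_i=p_{i+}+p_{i-}$. The two density ratios of a walk have product $e^{-\|v_t\|^2}\ge1/e$. So either one of them is at least $1$, or their sum exceeds $1$. Hence $1/3\le s_i\le2/3$.

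Put $\tau=(s_1+s_2+s_3-1)/2$. Then $0\le\tau\le s_i$ for each $i$, and both $\sum_ip_{i+}$ and $\sum_ip_{i-}$ are at least $2\tau$. The three intervals

$$\big[\tau-\min(\tau,p_{i-}),\ \min(\tau,p_{i+})\big]$$

are therefore nonempty. Their right endpoints sum to at least $\tau$, and their left endpoints sum to at most $2\tau$. Choose $q_i$ in the $i$th interval so that $\tau\le q_1+q_2+q_3\le2\tau$.

The polytope $\{y\in[0,1]^3:1\le\sum y_i\le2\}$ is the convex hull of the six nonconstant binary vectors. We can thus give total probability $\tau$ to outcomes in which all three walks move, not all in the same direction, with mass $q_i$ on those in which walk $i$ steps by $+1$.

In the other outcomes exactly one walk moves. Walk $i$ alone steps by $+1$ with probability $p_{i+}-q_i$, and by $-1$ with probability $p_{i-}-(\tau-q_i)$. The total probability is $\sum_is_i-2\tau=1$, and each walk has its prescribed transition law.

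*Combining the stages.* A prefix sum of the $\epsilon_tv_t$ is a signed sum of two $N(0,\sigma^2I)$ vectors and six $N(0,I)$ vectors. The triangle inequality gives (14), with $\Gamma=(2\sigma+6)\|N(0,1)\|_{L^{12}}$.

Given the first stage, $\sum_{t\in\mathcal R}\alpha_t\epsilon_t$ has mean zero. Using the private coordinates and the six standard Gaussian vectors, its conditional second moment is at most $144\sum_{t\in\mathcal R}\alpha_t^2$. By (16) and (17), the left side of (13) is at most $(1+288/\sigma)\sum_t\alpha_t^2$, as required. ∎

### 6.3 From Signs to Priorities

Give each document a vector $v_z$ as in Section 6.1.

**Algorithm 1 (balanced IDs)**

1. Draw independent uniform priorities $u_z$.
2. Repeat $\lceil\log_2D\rceil$ times:
   - Sort the documents by priority, and apply Lemma 3 to their vectors in this order.
   - Replace $u_z$ by $u_z/2$ if $\epsilon_z=1$, and by $1-u_z/2$ if $\epsilon_z=-1$.
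3. Use the ranks of the final priorities as IDs.

**Lemma 4.** *The final priorities are $(\eta,A)$-regular, where $A$ depends only on $\eta$. For every $p\in[0,1]$ and every vector $\lambda$,*

$$
\Big\|\sum_z\langle v_z,\lambda\rangle\big(\mathbf 1[u_z\le p]-p\big)\Big\|_{L^2}\le(\Gamma+1)\|\lambda\| . \tag{18}
$$

*Proof.* We use induction on the rounds, and mark quantities after a round with a prime. Given all the old priorities, each sign is fair. So each new priority is uniform. The priorities also remain distinct almost surely.

*Condition (R1).* Put $F_z^\pm(u)=\frac12\big(F_z(u/2)\pm F_z(1-u/2)\big)$. Then

$$F_z(u_z')=F_z^+(u_z)+\epsilon_zF_z^-(u_z).$$

Also $\int F_z^+=0$ and $\int(F_z^+)^2+\int(F_z^-)^2=\int F_z^2$. The sums $\sum_zF_z^+(u_z)$ and $\sum_z\epsilon_zF_z^-(u_z)$ are orthogonal, because the signs have conditional mean zero. Bound the first by induction and the second by (13). This gives (R1) with the same factor $1+\eta$.

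*Condition (R2).* Put $I^*=2I$ if $I\subseteq[0,\frac12]$, and $I^*=2-2I$ if $I\subseteq[\frac12,1]$. In either case, almost surely,

$$
\mathcal E'(G,I)=\tfrac12\,\mathcal E(G,I^*)\pm\tfrac12\sum_{z\in G,\ u_z\in I^*}\epsilon_z . \tag{19}
$$

Let $n=|G||I|+1$, and suppose that (R2) holds for $I^*$ with constant $A$. The number of terms in the signed sum then has $L^6$ norm at most $2n(1+A)$. By (15) and (19),

$$\|\mathcal E'(G,I)\|_{L^{12}}\le\Psi(A)\sqrt n,\qquad\Psi(A)=\frac{A+2\Gamma\sqrt{1+A}}{\sqrt2}.$$

Choose $A_0$ at least as large as the constant for independent priorities, and so large that $\Psi(A)\le A$ for all $A\ge A_0$.

Call an interval *anchored* if it has $0$ or $1$ as an endpoint. If $I$ is anchored and $|I|\le\frac12$, then $I^*$ is anchored. If $I$ is anchored and longer, its complement is anchored, is shorter, and has the opposite error. By induction, anchored intervals satisfy (R2) with constant $A_0$ in every round.

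All intervals then satisfy (R2) with constant $2A_0$. For an interval on one side of $\frac12$, this follows by induction from $\Psi(2A_0)\le2A_0$. Any other interval splits at $\frac12$ into two pieces whose starred intervals are anchored.

*Inequality (18).* Identity (19) remains valid when document $z$ has weight $\langle v_z,\lambda\rangle$. Apply it to $I=[0,p]$ if $p\le\frac12$, and to the complement $I=(p,1]$ otherwise. In both cases $I^*$ starts at $0$, so the signed sum runs over a prefix of the sorted order and (14) applies.

Let $\Theta$ be the supremum over $p$ of the left side of (18). We obtain $\Theta'\le\frac12\Theta+\frac12\Gamma\|\lambda\|$. Initially $\Theta\le\sqrt D\|\lambda\|$, so (18) holds after the last round. ∎

### 6.4 Document Vectors, and the Proof of Theorem 1(ii)

Put a nonempty document $z$ in length class $i=\lceil\log_2|z|\rceil$. The vector $v_z$ of a document has the following nonzero entries:

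- $1/2$ in its private coordinate;
- $1/2$ in one coordinate shared by all documents;
- $\frac12\,2^{-i|T|/2}$ in coordinate $(i,T)$, for each set $T$ of its words with $1\le|T|\le M$.

Since $\binom{|z|}{s}2^{-is}\le1/s!$, we have $\|v_z\|^2\le(1+e)/4<1$.

Run Algorithm 1 with these vectors. A walk step costs time proportional to the number of nonzero entries of its vector, if coordinates are kept in a hash table and drawn when first needed. This gives the stated running time. Lemmas 2 and 4 give the first bound in (5).

For the second bound, let $T$ be a nonempty subset of the query. Consider the documents that contain $T$ and have class at most $\lceil\log_2L\rceil$. Their indicator is $\langle v_z,\lambda\rangle$, where $\lambda_{(i,T)}=2\cdot2^{i|T|/2}$ for those classes and all other entries vanish. Here $\|\lambda\|^2\le8(2L)^{|T|}$.

At most $n_L$ other documents contain $T$. Apply (18) to the first group and (R1) to the second. With $\omega_T=\prod_{i\in T}\omega_i$, this yields, for every $j$,

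$$
\big\|y_j[\omega_T]-y_0[\omega_T]\big\|_{L^2}\le\sqrt8\,(\Gamma+1)\,\rho\,(2L)^{m/2}+\sqrt{2\rho\,n_L}. \tag{20}
$$

The shared coordinate gives the same bound for $T=\emptyset$. By inclusion–exclusion, each cell indicator is a signed sum of at most $2^m$ of the functions $\omega_T$. So (10) and (20) give the second bound in (5). ∎

Taking $T$ to be the whole query in (20) also settles the baseline. If $n_L=0$, the unbiased estimator $\hat a_{MF}$ has variance $O(\eta^{-2}(2L)^m\rho^2)$, with an absolute implied constant.

## 7 Theoretical Evaluation

### 7.1 Can Another Estimator Do Better?

*Proof of Theorem 2.* We use the Hájek–Le Cam theorem in the following form (van der Vaart and Wellner, 1996, Theorem 3.11.5). Suppose that, for each real $t$, the log likelihood ratio of parameter $t$ to parameter $0$ is $tS_D-t^2\mathcal I/2+o_P(1)$. Suppose also that $S_D$ converges in law to $N(0,\mathcal I)$ under parameter $0$, with $\mathcal I>0$. Then any estimators $\hat t$ satisfy

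$$\sup_{\mathcal T\ \text{finite}}\ \liminf_{D\to\infty}\ \max_{t\in\mathcal T}\mathrm E_t(\hat t-t)^2\ge1/\mathcal I .$$

*The exact likelihood.* Put $p_j=1/\rho_j$ and $p_{m+1}=0$. For priorities in the band $(p_{j+1},p_j]$, the sketches reveal exactly the first $j$ words. Let $N_j(\nu)$ count the documents in this band with pattern $\nu\in\{0,1\}^j$. These counts are sufficient, because the order within each band is uniformly random.

Reveal the bands in the order $j=m,\dots,1$. Given the earlier bands, the $N_j(\nu)$ are independent binomial variables. Their success probability is $q_j=(p_j-p_{j+1})/(1-p_{j+1})$. The number of trials is the marginal count $x_\nu$, minus the number of documents of pattern $\nu$ already seen. The likelihood is the product of these binomial probabilities. Bands with $q_j=0$ can be ignored.

*The hardest direction.* Take norms and projections with respect to $\pi$. Let $\beta$ minimize (3), and put $r=g-\beta\cdot\omega$. The minimum is $v^*=\lim V^*(x^D)/D$, which is positive because $g$ is not affine. Define

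$$s=\sum_j(\rho_j-1)\Delta_jr .$$

The function $s$ is orthogonal to constants. By the optimality of $\beta$, it is also orthogonal to every $\omega_i$. Thus $\langle g,s\rangle_\pi=\langle r,s\rangle_\pi=v^*$.

The integer directions that preserve the total and the margins form a full-rank lattice in the space of all such directions. For each fixed $t$ and large $D$, there are therefore tables

$$x_\omega(t)=x^D_\omega+t\sqrt D\,\pi_\omega s(\omega)+O(1)$$

with the same total and margins as $x^D=x(0)$. Their targets satisfy $a(t)-a(0)=t\sqrt D\,v^*+O(1)$.

*The information.* Suppose $N$ is binomial with parameters $n$ and $q$, where $n$ has order $D$ and $q\in(0,1)$ is fixed. By the de Moivre–Laplace local limit theorem, changing $n$ by $h=O(\sqrt D)$ changes the log probability of $N$ by

$$\frac{h(N-nq)}{n(1-q)}-\frac{h^2q}{2n(1-q)}+o_P(1).$$

In our product, $n/D\to\pi_\nu(1-p_{j+1})$ in probability, and $h/\sqrt D\to t\,\pi_\nu\,\Pi_js(\nu)$. By successive conditioning, the standardized counts converge to independent normal variables. So the required expansion holds. With $o_j=p_j/(1-p_j)$, its information is

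$$
\mathcal I=\sum_j(o_j-o_{j+1})\|\Pi_js\|_\pi^2=\sum_j\frac{\|\Delta_js\|_\pi^2}{\rho_j-1}=v^* .
$$

Apply the Hájek–Le Cam theorem to $\hat t=(\tilde a-a(0))/(\sqrt D\,v^*)$. The limiting worst-case value of $\mathrm{MSE}(\tilde a)/D$ is at least $(v^*)^2/\mathcal I=v^*$. ∎

### 7.2 Can Another Numbering Do Better?

The next proof uses the Hadamard reconstruction argument familiar from database privacy. Liberty et al. (2016) apply related reconstruction arguments to itemsets.

*Proof of Theorem 3.* Let $B$ be the largest power of two that is at most $L/m$. Put

$$R=\lfloor B/400\rfloor,\qquad w=\lfloor\rho/8\rfloor,\qquad n=RB^{m-1},\qquad \mathbb G=\mathbb F_2^{\log_2B}.$$

*A random corpus.* The vocabulary has words $U_1,\dots,U_B$, and words $(i,\alpha,\pm)$ for $1\le i<m$ and $\alpha\in\mathbb G$. For each pattern $\gamma\in\mathbb G^{m-1}$, create $R$ document types. Each of these types contains $(i,\alpha,(-1)^{\alpha\cdot\gamma_i})$ for all $i$ and $\alpha$. It contains each $U_l$ according to an independent fair bit.

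Repeat every type $w$ times. Documents have at most $mB\le L$ words. Since $D=nw$, the expected sample size is at most $n/8$.

Let $Y_{l,\gamma}$ count the types of pattern $\gamma$ that contain $U_l$. For $\alpha\in\mathbb G^{m-1}$, consider the $2^{m-1}$ queries consisting of $U_l$ and one of the words $(i,\alpha_i,\pm)$ for each $i$. Weight each count by the product of its signs. The weighted sum is

$$w\sum_\gamma(-1)^{\alpha\cdot\gamma}Y_{l,\gamma}.$$

Queries involving a word of frequency zero are answered exactly. Suppose every query on every such corpus has mean square error at most $\mathcal M$. Fourier inversion and Parseval's identity then give estimates of the $Y_{l,\gamma}$ whose mean square error, averaged over $(l,\gamma)$, is at most

$$\frac{4^{m-1}\mathcal M}{w^2B^{m-1}} . \tag{21}$$

*The sample reveals little about the other types.* Let $J$ record how many copies of each type were sampled, together with the frequencies of the $U_l$. The entropy of a nonnegative integer variable is at most that of the geometric distribution with the same mean. This bound is increasing and concave in the mean, and is below one bit at mean $1/8$. Hence

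$$H(J)\le n+B\log_2(n+1)\le B^m/200$$

when $L_0$ is large enough.

The estimator's input is determined by $\mathcal O=(J,\text{ the bits of the sampled types})$. Call the remaining bits *hidden*. Their positions are determined by $J$. The chain rule gives

$$H(\text{hidden bits}\mid\mathcal O)\ge\mathrm E(\text{number of hidden bits})-H(J).$$

Split the hidden bits into $B^m$ blocks indexed by $(l,\gamma)$. By subadditivity of entropy, the relative entropy of a block's conditional law from the uniform law is at most $1/200$ bit, on average over the block and $\mathcal O$.

Choose a block uniformly at random. By Markov's and Pinsker's inequalities, its conditional law is within total variation distance $0.1$ of uniform with probability at least $3/4$. By Markov's inequality again, it has $R'\ge R/2$ hidden bits with probability at least $3/4$. Both events hold with probability at least $1/2$.

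A sum of $R'\ge1$ fair bits has point probabilities at most $\min(1/2,1/\sqrt{R'})$. It is therefore at distance at least $\sqrt{R'}/8$ from any given number with probability at least $1/2$. So any estimates of the $Y_{l,\gamma}$ have average mean square error at least

$$\tfrac12\cdot0.4\cdot R/128 .$$

Comparing with (21) gives $\mathcal M\ge c\,4^{-m}w^2RB^{m-1}$ for an absolute $c>0$. This is at least $c_m\rho^2L^m$.

*If the order is visible.* Let $J$ record the sequence of sampled types in place of their multiplicities. Encoding this sequence with an end marker shows that its entropy is at most $(n/8+1)\log_2(n+1)$. With $R=\lfloor B/(400\,m\log_2B)\rfloor$, we again have $H(J)\le B^m/200$. The rest of the proof is unchanged. ∎

### 7.3 How Large Must the Sketches Be?

Suppose the query words have frequency at most $f$ and sketch size $k$, and documents have at most $L$ words. Suppose we want root mean square error $\theta a$.

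In the usual case, where $a$ is the smallest cell of a two-way table and the sampling rate is low, formula (1) requires $k$ of order $(f/a)\,\theta^{-2}$. With balanced IDs, (5) shows that

$$k=C\,\frac fa\cdot\frac{L^{m/2}}{\theta}$$

suffices for an $m$-word query. The numbering does not depend on $k$, so a sketch can be lengthened simply by reading further down the postings.

### 7.4 When Does the Method Not Help?

With random IDs, $V^*=V_{LC}$ for two words, and also for any number of words sampled at equal rates.

The $L^m\rho^2$ bound is an improvement only when the expected number of sampled co-occurrences, $a/\rho$, exceeds a multiple of $L^m$. It therefore suits short records better than long pages. Our constants are large, and we report no experiments.

Balanced IDs require a static corpus and several passes over the word combinations within its documents. Finally, Theorems 2 and 3 concern prefixes of the postings. Tables of counts kept alongside the sketches fall outside these theorems, and can do better at the price of extra storage.

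## 8 Conclusion

Li and Church's method consists of a numbering, a truncation of the postings, and an estimator. We kept the truncation and optimized the other two parts.

With random IDs, the best asymptotic variance is (3). It confirms their two-way formula and improves their multi-way formula by an unbounded factor. With balanced IDs, the same variance is retained up to a factor $1+\eta$ and a lower-order term. For documents of at most $L$ words, the mean square error is also $O(L^m\rho^2)$, at all sampling rates at once. For estimators based on sample tables, this worst-case order is the best possible.
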